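# Nearly Optimal Best Arm Identification for Semiparametric Bandits with Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric bandit, rewards are linear in the arm features up to an arbitrary baseline that may react to earlier pulls. We study fixed-confidence transductive Best Arm Identification (BAI) when subjects are treated in cohorts, and each baseline may also depend on the arms given to other members of the cohort, along a directed graph. We show that the number of cohorts needed is $\max_k \tau_k/\alpha_k$, up to logarithmic factors and additive terms of lower order in the gaps. Here $\tau_k$ is the linear-bandit complexity of the hardest $k$-dimensional submodel, and $\alpha_k$ is the largest fractional sub-cohort that meets every clique in at most $k$ subjects. Under unrestricted spillovers, large cohorts turn the usual min–max design value into the corresponding max–min value, and they cannot do more. The additive term in our upper bound cannot be removed in general. Static designs can lose a factor of nearly $d$, even when they know the true parameter.

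## 1 Introduction

The semiparametric reward model is $r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t$, where the baseline $\nu_t$ is bounded and may depend arbitrarily on the past (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025). In transductive BAI, the learner pulls arms from a source set $\mathcal X$ and must find the best element $z^\star$ of a target set $\mathcal Z$ (Fiez et al., 2019). Kim (2026) showed that, up to logarithms and an additive $d^2$, the sample complexity is the linear-bandit value on shifted features,

$$
\tau^\star_{\rm lin}(\mathcal Z:\mathcal X-x_1)=\min_p\max_{z\ne z^\star}\frac{\|z^\star-z\|^2_{\Sigma_p^{-1}}}{\Delta_z^2}.\tag{1}
$$

Here $\Sigma_p=\sum_a p_a(x_a-x_1)(x_a-x_1)^\top$ and $\Delta_z=(z^\star-z)^\top\theta^\star$.

Kim's algorithm draws all pulls of a phase independently from one policy, so it is natural to run them at the same time. But simultaneous subjects can influence one another in both directions. Orthogonalized regression still has an unbiased estimating equation, because a subject's baseline does not depend on that subject's own arm. Unbiasedness, however, is no longer enough.

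Take two arms with features $s_i=\pm1$, and let $\nu_i=U\prod_{j\ne i}s_j$ for a bounded symmetric random variable $U$. This is the parity strategy from hat-guessing games. Then

$$
s_ir_i=\theta^\star+U\prod_j s_j+s_i\eta_i .
$$

Every subject gives an unbiased estimate of $\theta^\star$, yet all of them share one error, which averaging does not reduce.

**Motivating Examples.** Patients in one wave of a trial share wards and staff. Users who are shown ads on the same day compete for inventory. In such cases a subject's own treatment may have a simple effect while the effects of other treatments are hard to model. As in the sequential model, we seek the arm with the best direct effect.

### 1.1 Research Questions

- **Q1.** How many cohorts does BAI require when baselines depend on the other assignments in the cohort?
- **Q2.** Does a suitably chosen fixed design attain this number, or is a different kind of algorithm needed?

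### 1.2 Result Overview and Contribution

We describe the instance by a profile $\tau_1\le\dots\le\tau_d$. Its last entry is (1), and its first entry is (1) with the minimum and maximum exchanged. We describe the spillover graph by a second profile $\alpha_1\le\alpha_2\le\cdots$. Our benchmark is $\Gamma=\max_k\tau_k/\alpha_k$.

- **Lower bound:** Once the gaps are small, every algorithm needs $\Gamma\log(1/\delta)$ cohorts, up to the logarithm of the clique number (Proposition 1).
- **Algorithm and upper bound:** A phase-elimination algorithm with a new multiscale design uses $\tilde O(1+\Gamma+\sqrt{\tau_d})$ cohorts (Theorem 1). The last term scales as $1/\Delta$, whereas $\Gamma$ scales as $1/\Delta^2$.
- **The additive term is needed:** On a family of instances it is tight up to logarithms (Proposition 2(a)).
- **Static designs fail:** On the same family, every static design loses a factor $d/\mathrm{polylog}(d)$, even one chosen with knowledge of $\theta^\star$ (Proposition 2(b)).

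For example, suppose each cohort consists of groups of $\omega$ mutually interfering subjects. For small gaps, the total number of subjects required is $\tilde\Theta(\tau_d+\omega\tau_1)$. Spillovers are therefore nearly free until the group size reaches $\tau_d/\tau_1$, a ratio between $1$ and $d$.

**Comparison with Prior Work.** The BAI guarantees of Kim et al. (2025), Kim (2026) and Zierahn et al. (2026) require baselines that depend only on the past. With unrestricted spillovers in cohorts of size $m$, Kim's theorem can be applied by using one subject per cohort, which gives $\tilde O(\tau_d+d^2)$ cohorts. We obtain $\tilde O(1+\tau_1+\tau_d/m+\sqrt{\tau_d})$, whose leading terms are smaller by a factor of up to $d$. The causal-inference literature studies the estimation of a scalar effect under interference. The interaction between feature geometry and cliques, which is our subject, does not arise for a scalar. Appendix A gives details and credits the techniques we borrow.

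### 1.3 Notations

A *policy* $p$ is a probability vector on $[K]$, and $\mathbf e_1$ is the point mass at arm 1. Let $u_a=x_a-x_1$, so that $\Sigma_p=\sum_ap_au_au_a^\top$. Let $\bar x_p$ and $\Sigma_{{\rm cov},p}$ be the mean and covariance of $x_a$ under $p$.

For $A\succeq0$, put $\|y\|^2_{A^{-1}}=\sup_v(2y^\top v-v^\top Av)$. This equals $y^\top A^+y$ on the range of $A$ and is infinite elsewhere. The map $\operatorname{clip}$ projects onto $[-1,1]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ and $\tilde\Theta$ also hide logarithms.

## 2 Setup and Preliminaries

### 2.1 Our Setup: Semiparametric Bandits with Spillovers

Let $\mathcal X=\{x_1,\dots,x_K\}$ and $\mathcal Z$ be subsets of $\mathbb R^d$, with $|\mathcal Z|=H\ge2$. We assume $\mathcal Z-\mathcal Z\subseteq\operatorname{span}\{u_a\}$, since otherwise (1) is infinite.

A cohort has $m$ subjects. A known directed graph $G$ gives each subject $i$ a set $N_i\subseteq[m]\setminus\{i\}$ of subjects who can affect it.

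In round $t$, the environment chooses functions $f_{t,i}:[K]^{N_i}\to\mathbb R$ and the learner chooses $a_t\in[K]^m$. Both may use the history and their own randomness, and neither sees the other's current choice. The learner then observes

$$
r_{t,i}=x_{a_{t,i}}^\top\theta+f_{t,i}\big((a_{t,j})_{j\in N_i}\big)+\eta_{t,i},\qquad i\in[m].
$$

The noise variables have mean zero and variance at most 1. They are independent of one another and of all choices made so far. The sequential model is the case $m=1$.

**Assumption 1 (Boundedness).** $|x_a^\top\theta+f_{t,i}(\cdot)|\le3$ for all $a,t,i$.

This is weaker than the assumption of Kim (2026). An algorithm stops after $T$ rounds and returns $\hat z$. It is *$\delta$-correct* if, in every environment satisfying Assumption 1, it stops and returns a suboptimal target with probability at most $\delta$. We measure $T$ at a parameter $\theta^\star$ with a unique best target $z^\star$.

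### 2.2 The Complexity Benchmark

For a subspace $\mathcal S\subseteq\mathbb R^d$, define the possibly infinite seminorm

$$
\|y\|_{p,\mathcal S}=\sup\{y^\top v: v\in\mathcal S,\ v^\top\Sigma_pv\le1\}.
$$

Its square equals $\sup_{v\in\mathcal S}(2y^\top v-v^\top\Sigma_pv)$. It is the variance of estimating $y^\top\theta$ in the shifted linear bandit when $\theta$ is known to lie in a given translate of $\mathcal S$.

**Definition 1 (Submodel profile).** For a finite set $Y\subseteq\operatorname{span}\{u_a\}$, let

$$
\rho_k(Y)=\sup_{\dim\mathcal S\le k}\ \min_p\ \max_{y\in Y}\|y\|^2_{p,\mathcal S}.
$$

Put $y_z=(z^\star-z)/\Delta_z$ and $\tau_k=\rho_k(\{y_z:z\ne z^\star\})$.

**Definition 2 (Clique profile).** A *clique* is a set $C\subseteq[m]$ with $C\setminus\{i\}\subseteq N_i$ for all $i\in C$. Let $\omega$ be the largest size of a clique, and let

$$
\alpha_k=\max\Big\{\sum_iw_i:\ w\in[0,1]^m,\ \sum_{i\in C}w_i\le k\text{ for every clique }C\Big\}.
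$$

Both profiles are nondecreasing, and $\tau_k$ equals (1) for $k\ge d$. We define

$$
\Gamma=\max_{1\le k\le d}\frac{\tau_k}{\alpha_k}=\max_{k\ge1}\frac{\tau_k}{\alpha_k}.
$$

**Lemma 1 (Basic properties).**

1. $\tau_1=\max_{z\ne z^\star}\min_p\|z^\star-z\|^2_{\Sigma_p^{-1}}/\Delta_z^2$, and $\tau_k\le k\tau_1$.
2. $\alpha_k\ge m\min\{1,k/\omega\}$, and $\Gamma\le\max\{\tau_d,\omega\tau_1\}/m$. Both are equalities if $G$ is vertex-transitive.
3. Changing the anchor $x_1$ changes $\tau_k$ by a factor of at most 4.
4. Suppose $\mathcal X=\mathcal Z$ is the standard basis, arm 1 is best, and $\Delta_2\le\dots\le\Delta_K$. Then $\tau_k$ lies between $\sum_{a=2}^{\min\{k+1,K\}}\Delta_a^{-2}$ and twice this sum.

### 2.3 Orthogonalized Regression under Spillovers

**Lemma 2 (Variance bound).** Consider one round under Assumption 1, with $a_1,\dots,a_m$ drawn independently from $p$. Let $h$ map $[K]$ into a Euclidean space, with mean zero and covariance $\Lambda$ under $p$. Let $w\in[0,1]^m$ have total weight $\alpha>0$ and weight at most $k$ on every clique. Then $\hat g=\alpha^{-1}\sum_iw_ih(a_i)r_i$ satisfies

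$$
\mathbb E\hat g=\mathbb E_{a\sim p}[h(a)\,x_a^\top\theta],\qquad
\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\frac{10\operatorname{tr}\Lambda+9k\|\Lambda\|_{\rm op}}{\alpha}.
$$

The clique weight multiplies only the operator norm. Thus an estimator whose variance is spread evenly over $k$ directions can use $k$ subjects from each clique at constant cost.

## 3 Lower Bounds

In this section the noise is standard Gaussian, $\delta\le1/8$, and $\max_a|x_a^\top\theta^\star|\le1$. We say that an algorithm *finishes in $n$ rounds* if, at $\theta^\star$, it has $\mathbb P[T\le n]\ge1/2$ for every baseline process bounded by 1. By Markov's inequality, a lower bound on $n$ also bounds the worst-case value of $2\,\mathbb E[T]$ from below.

**Proposition 1 (Lower bound).** Suppose a $\delta$-correct algorithm finishes in $n$ rounds.

(a) For every $k$ with $\tau_k\ge16k$,

$$
n\gtrsim\frac{\tau_k}{\alpha_k}\cdot\frac{\log(1/\delta)}{\log(2\omega)}.
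$$

In particular, $n\gtrsim\Gamma\log(1/\delta)/\log(2\omega)$ whenever $\Gamma\ge16\max\{1,d/m\}$.

(b) If $G$ is complete and $\tau_1\ge16$, then $n\gtrsim\tau_1\log(1/\delta)$ for every cohort size $m$.

**Discussion.** The proof attaches a stationary Gaussian field to each clique. Every subject evaluates the field at a point determined by the other members' arms. Within the hard submodel, the clique then reveals no more than one noisy copy of a $k$-dimensional parameter, which is worth about $k$ ordinary pulls.

The next result shows two further obstacles. Call an algorithm *static* if its whole sequence of assignments is drawn in advance. The distribution of that sequence may depend on $\theta^\star$, and the stopping and recommendation rules are unrestricted.

**Proposition 2 (Two separations).** For every sufficiently large $d$, there is a set $\mathcal X=\mathcal Z$ of $d^2$ unit vectors in $\mathbb R^d$ with the following properties. Let $G$ be complete with $m=d$, and let $\theta^\star=\Delta x_1$ with $0<\Delta\le1/4$. Then $\Gamma\le2/\Delta^2$ and $\tau_d\le2d/\Delta^2$. If a $\delta$-correct algorithm finishes in $n$ rounds, then:

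(a) $n\gtrsim\Delta^{-1}\sqrt{d/\log d}$, provided $\Delta\ge d^{-1/2}$;

(b) $n\gtrsim d\log(1/\delta)/(\Delta^2\log^2d)$, provided the algorithm is static.

**Discussion.** At $\Delta=1/4$ we have $\Gamma=O(1)$, so part (a) forces a term of order nearly $\sqrt{\tau_d}$ into any general upper bound. At $\Delta=d^{-1/2}$, our algorithm uses $\tilde O(d)$ rounds, while static algorithms need order $d^2/\log^2d$. By contrast, the sequential benchmark (1) is the value of a single fixed policy. With spillovers, the learner must also find out which contrasts the baseline is obscuring.

## 4 Algorithm

**Roadmap.** We first build a one-round estimator whose variance is small on average over a given distribution $\mu$ on contrasts. We then update $\mu$ between rounds, moving weight toward contrasts whose estimates have been noisy. This turns the average guarantee into a uniform one, which drives phase elimination.

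### 4.1 Multiscale Design for Orthogonalized Regression

Fix a finite set $Y\subseteq\operatorname{span}\{u_a\}$ and a distribution $\mu$ with full support on $Y$. Define $Q:\mathbb R^d\to L_2(\mu)$ by $(Qv)(y)=y^\top v$. Its adjoint is $Q^*e=\sum_y\mu(y)e(y)y$. Let $J=\lceil\log_2(d+1)\rceil$, and let $w^{(j)}$ attain $\alpha_{2^j}$.

**Algorithm 1: `PEEL`$(Y,\mu)$**

1. Set $\mathcal F_J=Q\mathbb R^d$.
2. For $j=J,\dots,1$:
   - Choose $p_j$ to minimize the trace of the quadratic form $e\mapsto\|Q^*e\|^2_{\Sigma_{p_j}^{-1}}$ on $\mathcal F_j$. Call the minimum $s_j$.
   - Let $\mathcal F_{j-1}$ be spanned by the top $\min\{2^{j-1}-1,\dim\mathcal F_j\}$ eigenvectors of this form.
   - Let $P_j$ be the orthogonal projection onto $\mathcal F_j\cap\mathcal F_{j-1}^\perp$.
3. Return the policy $p=\frac12\mathbf e_1+\frac1{2J}\sum_jp_j$, the number $\mathcal V=J\sum_js_j/\alpha_{2^j}$, and the $L_2(\mu)$-valued coefficients

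$$
h_j(a)=P_jQ\,\Sigma_{{\rm cov},p}^{+}(x_a-\bar x_p),\qquad c_i(a)=\sum_j\frac{w^{(j)}_i}{\alpha_{2^j}}h_j(a).
$$

The learner draws all arms independently from $p$ and forms $\hat g=\sum_ic_i(a_i)r_i$. Directions of high variance are passed down to lower levels, which use fewer subjects from each clique. The mass $1/2$ on the anchor follows Kim et al. (2025) and Kim (2026).

To control tails, we also compute the following quantities, with expectations over $a\sim p$:

$$
V(y)=\sum_i\mathbb E\,c_i(a)(y)^2,\qquad A(y)=\sum_j\big(\mathbb E\,h_j(a)(y)^2\big)^{1/2},
$$

$$
R(y)=V(y)+\min\Big\{A(y),\frac\omega mA(y)^2\Big\},\qquad \bar R=\sum_y\mu(y)R(y).
$$

**Proposition 3 (Performance of `PEEL`).** Under Assumption 1:

(a) $\mathbb E\hat g=Q\theta$ and $\mathbb E\|\hat g-Q\theta\|^2_{L_2(\mu)}\le112\,\mathcal V$.

(b) $\mathcal V\le J^2\max_k\rho_k(Y)/\alpha_k$, and $\bar R\le4\mathcal V+4J^3\min\{\sqrt{\rho_d(Y)},\ \omega\rho_d(Y)/m\}$.

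(c) If $|y^\top\theta|\le1$ and $B\ge400\max\{1,R(y)\}$, then $\mathbb E(|\hat g(y)|-B)_+\le1/50$.

### 4.2 Algorithm for Fixed-Confidence Transductive BAI

Let $D$ be the maximum of $(z-z')^\top v$ over $z,z'\in\mathcal Z$ and all $v$ with $\max_a|u_a^\top v|\le6$. It is finite, and it bounds every gap under Assumption 1. When $\mathcal Z=\mathcal X$, we have $D\le12$.

**Algorithm 2: `Cohort-BAI`**

Start with $\mathcal A_1=\mathcal Z$. For $\ell=1,2,\dots$, while $|\mathcal A_\ell|>1$:

1. Set $\varepsilon_\ell=2^{1-\ell}D$ and $\delta_\ell=\delta/(\ell(\ell+1))$. Fix any $z^\circ\in\mathcal A_\ell$. Let $Y_\ell=\{(z-z^\circ)/\varepsilon_\ell:z\in\mathcal A_\ell\}$, and let $\mu_1$ be uniform on $Y_\ell$.
2. Play rounds $t=1,2,\dots$ until $\sum_t1/B_t\ge50\log(4H/\delta_\ell)$:
   - Run `PEEL`$(Y_\ell,\mu_t)$. Set $B_t=4\cdot10^4(1+\mathcal V+\bar R)$ and $I_t(y)=\mathbf 1\{400R(y)\le B_t\}$.
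   - Treat one cohort, form $\hat g_t$, and set $\xi_t(y)=I_t(y)\operatorname{clip}(\hat g_t(y)/B_t)$.
   - Set $q_t(y)=\xi_t(y)^2+(1-I_t(y))/B_t$, and update $\mu_{t+1}(y)\propto\mu_t(y)(1+q_t(y))$.
3. Compute $\hat G(y)=\sum_t\xi_t(y)\big/\sum_t(I_t(y)/B_t)$, with $0/0=0$.
4. Let $\mathcal A_{\ell+1}$ consist of the targets whose vector $y$ has $\hat G(y)\ge\max_{y'}\hat G(y')-1/4$.

Return the remaining target.

**Computational Efficiency.** Each round solves $J$ convex design problems and $J$ eigenproblems of dimension at most $d$. The profile $\rho_k$ is never computed. The weights $w^{(j)}$ are found once, from a linear program with one constraint per clique. This program can be expensive for general graphs, and Corollary 2 avoids it.

## 5 Upper Bounds and Near-Optimality

Let $\Delta_{\min}=\min_{z\ne z^\star}\Delta_z$ and $L=1+\lfloor\log_2(D/\Delta_{\min})\rfloor$.

**Theorem 1 (High-probability bound on the number of cohorts).** Algorithm 2 is $\delta$-correct. In every environment with parameter $\theta^\star$ that satisfies Assumption 1, with probability at least $1-\delta$ it returns $z^\star$ and

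$$
T\lesssim J^3L\log\frac{HL}\delta\cdot\Big(1+\Gamma+\min\Big\{\sqrt{\tau_d},\ \frac{\omega\tau_d}m\Big\}\Big).
$$

**Discussion.** Since $\tau_d\le\alpha_d\Gamma\le m\Gamma$, the last term is at most $\min\{\sqrt{\alpha_d\Gamma},\,\omega\Gamma\}$. It is therefore absorbed when the gaps are small or the cliques are small. Combining this with Proposition 1(a) answers Q1.

**Corollary 1 (Near-optimality).** In the setting of Section 3, suppose $\Gamma\ge16\max\{\alpha_d,d/m\}$. Then the least number of rounds in which a $\delta$-correct algorithm can finish is $\Gamma\log(1/\delta)$, up to logarithmic factors that do not depend on $\delta$.

For fixed features and graph, the hypothesis holds once $\theta^\star$ is scaled by a small enough positive number.

**Corollary 2 (Unknown graph).** Suppose the learner knows only a bound $\bar\omega\ge\omega$. Run Algorithm 2 with $w_i^{(j)}=\min\{1,2^j/\bar\omega\}$, with $\sum_iw_i^{(j)}$ in place of $\alpha_{2^j}$, and with $\bar\omega$ in place of $\omega$. Then Theorem 1 holds with $\omega$ replaced by $\bar\omega$ and $\Gamma$ replaced by $\max\{\tau_d,\bar\omega\tau_1\}/m$.

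**Examples.**

- *Unrestricted spillovers.* For the complete graph, $\Gamma=\max\{\tau_1,\tau_d/m\}$. Parallelism gives a linear speed-up until $m=\tau_d/\tau_1$, and none afterwards.
- *Small cliques.* If no two subjects affect each other mutually, then $\omega=1$ and $T=\tilde O(1+\tau_d/m)$, even when $G$ is dense and has many directed cycles. The same bound holds with high probability for a random graph of edge density $1/2$, where $\omega=O(\log m)$.
- *An intermediate dimension can dominate.* Take $s^2+1$ unstructured arms, with $s$ competitors at gap $1/s$ and the remaining competitors at gap 1. Let $G$ be a clique of size $s^2$ together with $s$ isolated subjects. Then $\tau_k\asymp s^2\min\{k,s\}$ and $\alpha_k=s+\min\{k,s^2\}$. Their ratio has order $s$ at $k=1$ and at $k=d$, but order $s^2$ at $k=s$.

## 6 Conclusion

Under spillovers, the complexity of semiparametric BAI is found by comparing the hardest $k$-dimensional submodel with the number of subjects that can be used at $k$ per clique. Attaining it can require adapting to the spillovers themselves.

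We have not optimized constants or logarithms, and we report no experiments. The term $\sqrt{\tau_d}$ is shown to be necessary on one family only. Its exact instance-dependent form, which matters for large gaps, remains open.

## Appendix A. Additional Discussion of Related Work

**Semiparametric Bandits.** The benchmark (1), its invariance under a change of anchor, and the elimination template come from Kim (2026), who builds on Fiez et al. (2019) and Kim et al. (2025). Zierahn et al. (2026) treat unstructured arms with a common shift and one pull per round. They assume bounded means, as we do, and they use random shifts in their lower bound.

**Interference.** Sävje et al. (2021) estimate an average direct effect of a binary treatment at rate $\sqrt{d_{\rm avg}/m}$ under Bernoulli assignment. Here $d_{\rm avg}$ is the average number of subjects that share a source of interference with a given subject. It can be of order $m$ even when $\omega=1$, although their model allows effects that are not additive.

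Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for scalar effects in a single network experiment. Jia et al. (2024) and Agarwal et al. (2024) study regret under interference, where the objective includes the spillovers. We know of no earlier instance-dependent characterization of BAI with an unrestricted spillover baseline.

**Techniques.** Several ingredients are borrowed.

- The idea that players who cannot see their own hats can coordinate through a sum is standard (Butler et al., 2008).
- The formula for $\tau_1$ is Elfving's (1952) theorem. The profile $\tau_k$ extends the idea of a hardest one-dimensional subproblem (Donoho, 1994).
- Lemma 2 uses the Hoeffding decomposition (Efron and Stein, 1981). It is a discrete relative of the Skorokhod isometry.
- Recursive splitting along eigenspaces appears in Hardt and Talwar (2010).
- Robust estimation of each contrast follows Camilleri et al. (2021). It accounts for the absence of a $d^2$ term when $m=1$, which we do not claim as a contribution.
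- Online learning has been used to solve design games (Degenne et al., 2020). Our update is the Prod rule of Cesa-Bianchi et al. (2007).
- Nearly orthogonal arms are the standard hard instance for misspecified linear models (Du et al., 2020; Lattimore et al., 2020).

## Appendix B. Proofs of Lemmas 1 and 2

We use two standard facts.

- *Minimax theorem.* If a continuous function is affine in $p$ on the simplex and concave in $v$, then $\min_p$ and $\sup_v$ can be exchanged.
- *Kiefer–Wolfowitz theorem.* If $\dim\mathcal S\le k$, some policy satisfies $\max_a(u_a^\top v)^2\le k\,v^\top\Sigma_pv$ for all $v\in\mathcal S$.

**Proof of Lemma 1.** (1) Evaluating Definition 1 on lines gives

$$
\tau_1=\max_z\sup\{(y_z^\top v)^2:\ \max_a|u_a^\top v|\le1\}.\tag{2}
$$

By the minimax theorem, $\min_p\|y\|^2_{\Sigma_p^{-1}}=\sup_v\big(2y^\top v-\max_a(u_a^\top v)^2\big)$, which is the supremum in (2). The Kiefer–Wolfowitz policy for $\mathcal S$ and (2) give $(y_z^\top v)^2\le k\tau_1v^\top\Sigma_pv$ on $\mathcal S$. Hence $\tau_k\le k\tau_1$.

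(2) The constant weights $\min\{1,k/\omega\}$ are feasible. If $G$ is vertex-transitive, averaging an optimal $w$ over automorphisms shows that they are optimal. By part 1, $\max_k\tau_k\max\{1,\omega/k\}=\max\{\tau_d,\omega\tau_1\}$.

(3) As in Kim (2026), let $q=(p+\mathbf e_1)/2$. The inequality $(b+c)(b+c)^\top\preceq2bb^\top+2cc^\top$ gives $\Sigma_p\preceq4\sum_aq_a(x_a-x_j)(x_a-x_j)^\top$. This holds on every subspace, and the roles of $1$ and $j$ are symmetric.

(4) Call the sum $\sigma$. On the span of coordinates $2,\dots,\min\{k+1,K\}$, the corresponding arms have $\|y_a\|^2_{p,\mathcal S}=1/(p_a\Delta_a^2)$. This gives $\tau_k\ge\sigma$.

For a general $\mathcal S$, average the Kiefer–Wolfowitz policy with the policy $p_a=\Delta_a^{-2}/\sigma$ on those arms. Since $y_a=-u_a/\Delta_a$, those arms have value at most $2\sigma$. Every other competitor has value at most $2k/\Delta_a^2\le2\sigma$. ∎

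**Proof of Lemma 2.** We first show that if each $f_i$ is a function of $(a_j)_{j\in N_i}$ with $\mathbb Ef_i^2\le1$, then

$$
\mathbb E\Big\|\sum_iw_ih(a_i)f_i\Big\|^2\le\alpha\big(\operatorname{tr}\Lambda+k\|\Lambda\|_{\rm op}\big).\tag{3}
$$

Take the Hoeffding decomposition $f_i=\sum_{S\subseteq N_i}f_{i,S}$. Each $f_{i,S}$ depends only on the coordinates in $S$ and integrates to zero in each of them. Also, $\sum_S\mathbb Ef_{i,S}^2\le1$.

For $S\subseteq[m]$, the set $C_S=\{i\in S:S\setminus\{i\}\subseteq N_i\}$ is a clique. For $i\in C_S$, put $f_i^S=f_{i,S\setminus\{i\}}$ and $F_i^S=\mathbb E(f_i^S)^2$. The product $h(a_i)f_i^S$ depends only on the coordinates in $S$ and integrates to zero in each of them. Products with different $S$ are therefore orthogonal, and the left side of (3) equals

$$
\sum_S\sum_{i,j\in C_S}w_iw_j\,\mathbb E\big[\langle h(a_i),h(a_j)\rangle f_i^Sf_j^S\big].
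$$

For $i=j$, the expectation is $F_i^S\operatorname{tr}\Lambda$.

For $i\ne j$, let $\mathbb E'$ condition on all arms except $a_i$ and $a_j$. Then $f_j^S$ depends only on $a_i$, and $f_i^S$ depends only on $a_j$. The conditional expectation is thus $\langle\mathbb E'[h(a_i)f_j^S],\mathbb E'[h(a_j)f_i^S]\rangle$. By Cauchy–Schwarz, $\|\mathbb E[h\varphi]\|^2\le\|\Lambda\|_{\rm op}\mathbb E\varphi^2$ for every real function $\varphi$. Hence the expectation is at most $\|\Lambda\|_{\rm op}(F_i^S+F_j^S)/2$.

Summing, with $w_i\le1$ and $\sum_{j\in C_S}w_j\le k$, proves (3).

Now condition on the baseline functions of the round. The formula for the mean holds because $h(a_i)$ is centered and independent of $f_i$ and $\eta_i$.

Let $c$ and $b$ be the midpoint and half-length of the range of $a\mapsto x_a^\top\theta$. Assumption 1 gives $|f_i+c|\le3-b$. Split $r_i=(x_{a_i}^\top\theta-c)+(f_i+c)+\eta_i$, and split $\alpha(\hat g-\mathbb E\hat g)$ accordingly.

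- The first part has $L_2$ norm at most $b\sqrt{\alpha\operatorname{tr}\Lambda}$, by independence.
- The second has $L_2$ norm at most $(3-b)\sqrt{\alpha(\operatorname{tr}\Lambda+k\|\Lambda\|_{\rm op})}$, by (3).
- The third is orthogonal to both and has second moment at most $\alpha\operatorname{tr}\Lambda$.

These bounds give the claim. ∎

## Appendix C. Proof of Proposition 1

### C.1 Change of Measure and Masking

Let the algorithm keep playing after it stops, and consider the event $\{T\le n,\hat z=z^\star\}$. At $\theta^\star$, with a baseline bounded by 1, it has probability at least $3/8$. In any environment satisfying Assumption 1 in which $z^\star$ is suboptimal, it has probability at most $\delta$.

Suppose both environments draw their baselines independently across rounds, without using the history. Let $\mathrm{KL}(a)$ be the divergence between their one-round reward laws under assignment $a$. The chain rule and data processing give

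$$
\mathbb E_{\theta^\star}\sum_{t\le n}\mathrm{KL}(a_t)\ \ge\ \mathrm{kl}(3/8,\delta)\ \gtrsim\ \log(1/\delta),\tag{4}
$$

where $\mathrm{kl}$ is the binary relative entropy.

**Lemma 3 (Masking).** Let $\gamma_C\ge0$, indexed by cliques, and $\kappa_i\ge0$ satisfy $\kappa_i+\sum_{C\ni i}\gamma_C=1$ for every $i$. Let $\phi_1,\dots,\phi_K$ be unit vectors in a Euclidean space. Then there is a random baseline, bounded by 1, with the following property.

Fix any assignment $a$, any vector $\beta$ with $\|\beta\|\le1/2$, and any $\zeta\in\mathbb R^m$. Put $W_i=f_i+\eta_i$ and $g_i=\phi_{a_i}^\top\beta$. Then

$$
\mathrm{KL}(W\,\|\,W-g-\zeta)\le11\log(2\omega)\|\beta\|^2\sum_C\gamma_C+\sum_i\Big(\kappa_i+\frac1\omega\Big)g_i^2+\|\zeta\|^2 .
$$

*Proof.* Let the $F_C$ be independent centered Gaussian fields with covariance $\exp(-\|s-s'\|^2/2)$. Set $\sigma^{-2}=8\log(2\omega)$, and define

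$$
f_i=\operatorname{clip}(\psi_i),\qquad\psi_i=\sigma\sum_{C\ni i}\sqrt{\gamma_C}\,F_C\Big(\sum_{j\in C\setminus\{i\}}\phi_{a_j}\Big).
$$

This depends only on the arms in $N_i$.

Fix $a$. The arguments of $F_C$ for subjects $i$ and $j$ differ by $\phi_{a_j}-\phi_{a_i}$. The two field values therefore have covariance $\mathrm e^{-1}\exp(\phi_{a_i}^\top\phi_{a_j})$. The kernel $\exp(\phi^\top\phi')-\phi^\top\phi'$ is positive semidefinite, by its power series and the Schur product theorem. Hence $\psi$ has the same law as

$$
\psi_i(U,\chi)=\sigma\sum_{C\ni i}\sqrt{\gamma_C}\big(\mathrm e^{-1/2}\phi_{a_i}^\top U_C+\chi_{C,i}\big),
$$

where the $U_C$ are independent standard Gaussian vectors and $\chi$ is Gaussian and independent of $U$.

Put $U_C'=U_C-\sqrt{\mathrm e\gamma_C}\,\beta/\sigma$. Then $\psi_i(U,\chi)=\psi_i(U',\chi)+(1-\kappa_i)g_i$. By data processing, it suffices to bound the divergence between $(U,\chi,W)$ and $(U',\chi,W-g-\zeta)$.

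The first two components contribute $4\mathrm e\log(2\omega)\|\beta\|^2\sum_C\gamma_C$, and $4\mathrm e<11$. Given a common value of these components, the third components are Gaussian with identity covariance. Their means differ by $\mathrm{err}-\zeta$, where

$$
\mathrm{err}_i=\operatorname{clip}\big(\psi_i+(1-\kappa_i)g_i\big)-\operatorname{clip}(\psi_i)-g_i .
$$

Since $\operatorname{clip}$ is nondecreasing and 1-Lipschitz, $|\mathrm{err}_i|\le|g_i|$. If $|\psi_i|\le1/2$, nothing is clipped and $\mathrm{err}_i=-\kappa_ig_i$. Under the first law, $\psi_i$ is centered Gaussian with variance at most $\sigma^2$, so

$$
\mathbb P[|\psi_i|>1/2]\le2\exp(-1/(8\sigma^2))=1/\omega .
$$

The remaining contribution is $\frac12\mathbb E\|\mathrm{err}-\zeta\|^2\le\sum_i(\kappa_i+1/\omega)g_i^2+\|\zeta\|^2$. ∎

### C.2 Part (a)

*Step 1: a prior on alternatives.* Put $\epsilon^2=2/\tau_k$. Choose $\mathcal S$ of dimension at most $k$ with $\min_p\max_z\|y_z\|_{p,\mathcal S}>1/\epsilon$. Call $v\in\mathcal S$ *confusing* if $y_z^\top v>1$ for some $z$. In that case $z^\star$ is suboptimal under $\theta^\star-v$.

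By rescaling, every policy $p$ admits a confusing $v$ with $v^\top\Sigma_pv<\epsilon^2$. This condition is open in $p$, so finitely many confusing vectors serve the whole simplex. The minimax theorem for matrix games then gives a distribution $\pi$ on them such that

$$
\mathbb E_\pi(u_a^\top v)^2\le\epsilon^2\quad\text{for all }a.
$$

Let $M=\mathbb E_\pi vv^\top$. It has rank at most $k$, and its range contains the support of $\pi$. Since $\|M^{1/2}u_a\|\le\epsilon$, we can append one coordinate to $M^{1/2}u_a/\epsilon$ to obtain a unit vector $\phi_a$. Let $\beta_v=(\epsilon(M^{1/2})^+v,\,0)$. Then

$$
\phi_a^\top\beta_v=u_a^\top v,\qquad\mathbb E_\pi\|\beta_v\|^2\le k\epsilon^2\le1/8 .
$$

The event $\|\beta_v\|\le1/2$ has $\pi$-probability at least $1/2$. After conditioning $\pi$ on this event,

$$
\mathbb E_\pi\|\beta_v\|^2\le4k/\tau_k,\qquad\mathbb E_\pi(u_a^\top v)^2\le4/\tau_k\quad\text{for all }a.\tag{5}
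$$

*Step 2: a clique cover.* Linear programming duality gives $\gamma,\kappa\ge0$ with

$$
k\sum_C\gamma_C+\sum_i\kappa_i=\alpha_k,\qquad\kappa_i+\sum_{C\ni i}\gamma_C\ge1 .
$$

We may assume equality in every covering constraint. If $i$ is over-covered, first reduce $\kappa_i$, and then move weight from cliques $C\ni i$ to $C\setminus\{i\}$. Neither change increases the cost.

*Step 3: the environments.* At $\theta^\star$, use an independent copy of the baseline of Lemma 3 in every round. This environment does not depend on $v$.

Alternative $v$ has parameter $\theta^\star-v$ and baseline $f_i+x_1^\top v$. Its expected rewards are $x_a^\top\theta^\star+f_i-u_a^\top v$. These have absolute value at most $5/2$, so Assumption 1 holds.

Apply Lemma 3 with $\zeta=0$, together with (5) and $m/\omega\le\alpha_k$. For every assignment $a$,

$$
\mathbb E_\pi\mathrm{KL}_v(a)\le\frac4{\tau_k}\Big(11\log(2\omega)\,k\sum_C\gamma_C+\sum_i\kappa_i+\frac m\omega\Big)\le\frac{50\,\alpha_k\log(2\omega)}{\tau_k}.
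$$

Averaging (4) over $\pi$ proves the first claim.

For the second, note that $\alpha_k\ge\min\{k,m\}$. If $k\le d$ attains $\Gamma\ge16\max\{1,d/m\}$, then $\tau_k=\alpha_k\Gamma\ge16k$. ∎

### C.3 Part (b)

Put $\epsilon=2/\sqrt{\tau_1}\le1/2$. By (2), there is a vector $v$ with $\max_a|u_a^\top v|\le\epsilon$ such that $z^\star$ is suboptimal under $\theta^\star-v$. Choose unit complex numbers $\phi_a$ with $\epsilon\operatorname{Re}\phi_a=u_a^\top v$.

Let $U$ have density $q(u)\propto(1-|u|^2)^2$ on the complex unit disc, and draw it afresh in every round. At $\theta^\star$, use the baseline

$$
f_i=\operatorname{Re}\Big(U\prod_{j\ne i}\bar\phi_{a_j}\Big)=\operatorname{Re}(\phi_{a_i}\tilde U),\qquad\tilde U=U\prod_j\bar\phi_{a_j}.
$$

For each assignment, $\tilde U$ has the same law as $U$.

The alternative has parameter $\theta^\star-v$ and baseline $(1+\epsilon)f_i+x_1^\top v$. It satisfies Assumption 1, and its rewards are obtained by replacing $\tilde U$ with $(1+\epsilon)\tilde U-\epsilon$. Let $q_\epsilon$ be the density of this last variable. On the open unit disc,

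$$
\log\frac{q_\epsilon(u)}{q(u)}=2\log(1+\epsilon\Psi(u))-6\log(1+\epsilon),\qquad\Psi(u)=\frac{2(1-\operatorname{Re}u)}{1-|u|^2}\ge0 .
$$

The variable $1-|U|^2$ has density $3s^2$ on $[0,1]$. Hence $\mathbb E\Psi(U)=3$ and $\mathbb E\Psi(U)^2\le48$. Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get

$$
\mathrm{KL}(a)\le\mathrm{KL}(q\,\|\,q_\epsilon)\le48\epsilon^2=192/\tau_1 .
$$

Now apply (4). ∎

## Appendix D. Proof of Proposition 2

Let $\varrho=3\sqrt{(\log d)/d}$, and take $d$ large enough that $\varrho\le1/10$. Draw $d^2$ vectors uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has $|x_a^\top x_b|>\varrho$ with probability at most $d^4\exp(-d\varrho^2/2)<1$. Fix a family with no such pair.

All nonzero gaps are at least $0.9\Delta$, and $z^\star-x_a=-u_a$. Thus (2) gives $\tau_1\le2/\Delta^2$. Lemma 1 then gives $\tau_d\le2d/\Delta^2$ and $\Gamma=\tau_1$.

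For $b\ne1$, let $\theta_b=\theta^\star+2\Delta x_b$. Arm $b$ beats arm 1 under $\theta_b$. The mean of arm $a$ changes by $g(a)=2\Delta x_a^\top x_b$, and $|g(a)|\le2\Delta\varrho$ for $a\ne b$.

In any environment, some $b\ne1$ is assigned at most $nd/(d^2-1)\le2n/d$ times in expectation during the first $n$ rounds. Call such an arm *rare*.

**Part (a).** At $\theta^\star$, give the whole cohort a common baseline $\Phi$, uniform on $[-1,1)$ and fresh in every round. Let $b$ be rare in this environment.

Write $\langle\cdot\rangle$ for reduction modulo 2 into $[-1,1)$. Under $\theta_b$, use the baseline

$$
f_i=\Big\langle\Phi+\sum_{j\ne i}g(a_j)\Big\rangle .
$$

Given the assignment, $\Phi'=\langle\Phi+\sum_jg(a_j)\rangle$ is uniform, and $f_i=\langle\Phi'-g(a_i)\rangle$.

Suppose arm $b$ is not assigned in the round and $|\Phi'|<1-2\Delta\varrho$. Then every reward equals $x_{a_i}^\top\theta^\star+\Phi'+\eta_i$. We can therefore couple the two runs by identifying $\Phi'$ with the baseline of the first environment. They disagree within $n$ rounds with probability at most

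$$
2\Delta\varrho n+2n/d\le3\Delta\varrho n,
$$

where we used $\Delta\ge d^{-1/2}$. The probabilities of $\{T\le n,\hat z=z^\star\}$ in the two runs differ by at least $1/4$. Hence $n\ge1/(12\Delta\varrho)$.

**Part (b).** The assignments of a static algorithm do not depend on the environment. We may therefore choose a rare arm $b$ before choosing the baseline.

Apply Lemma 3 with $\gamma_{[m]}=1$ and all other weights zero. Take unit vectors $\phi_a\in\mathbb R^2$ whose first coordinate is $x_a^\top x_b/\varrho$ for $a\ne b$, and $0$ for $a=b$. Use the resulting baseline under both $\theta^\star$ and $\theta_b$.

The change in rewards corresponds to $\beta=(-2\Delta\varrho,0)$ and $\zeta_i=-2\Delta\,\mathbf 1\{a_i=b\}$. The left side of (4) is thus at most

$$
4\Delta^2\varrho^2\big(11\log(2d)+1\big)n+8\Delta^2n/d\ \lesssim\ n\Delta^2\log^2(d)/d .
$$

The claim follows from (4). ∎

## Appendix E. Proof of Proposition 3

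*Step 1: $s_j\le\rho_{2^j}(Y)$.* By construction, $\dim\mathcal F_j\le2^j-1$. Let $(e_l)$ be an orthonormal basis of $\mathcal F_j$. The minimax theorem gives

$$
s_j=\sup_{(v_l)}\ \min_p\ \sum_l\big(2(Q^*e_l)^\top v_l-v_l^\top\Sigma_pv_l\big).
$$

Fix $(v_l)$, let $\mathcal S$ be their span, and put $v(y)=\sum_le_l(y)v_l\in\mathcal S$. By orthonormality, the sum equals

$$
\sum_y\mu(y)\big(2y^\top v(y)-v(y)^\top\Sigma_pv(y)\big)\le\max_y\|y\|^2_{p,\mathcal S}.
$$

The minimum of the right side over $p$ is at most $\rho_{2^j}(Y)$. In particular, the form used at level $j$ is finite on $\mathcal F_j$.

*Step 2: moments of $h_j$.* Let $q=J^{-1}\sum_jp_j$ and $\bar u=\sum_aq_au_a$. Since $\bar u\bar u^\top\preceq\Sigma_q$,

$$
\Sigma_{{\rm cov},p}=\tfrac12\Sigma_q-\tfrac14\bar u\bar u^\top\succeq\tfrac14\Sigma_q\succeq\tfrac1{4J}\Sigma_{p_j}.
$$

For $e$ in the range of $P_j$, the vector $Q^*e$ therefore lies in the range of $\Sigma_{{\rm cov},p}$. It follows that $\mathbb Eh_j(a)=0$, that $\mathbb E[h_j(a)x_a^\top\theta]=P_jQ\theta$, and that

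$$
\mathbb E\langle e,h_j(a)\rangle^2=\|Q^*e\|^2_{\Sigma_{{\rm cov},p}^{-1}}\le4J\|Q^*e\|^2_{\Sigma_{p_j}^{-1}}.
$$

On the range of $P_j$, the top $2^{j-1}-1$ eigenvalues of the last form have been removed. Each remaining eigenvalue is at most $s_j/2^{j-1}$. The covariance $\Lambda_j$ of $h_j$ thus satisfies

$$
\operatorname{tr}\Lambda_j\le4Js_j,\qquad2^j\|\Lambda_j\|_{\rm op}\le8Js_j.\tag{6}
$$

*Part (a).* Write $\hat g=\sum_j\hat g_j$, where $\hat g_j=\alpha_{2^j}^{-1}\sum_iw_i^{(j)}h_j(a_i)r_i$. By Lemma 2 and (6), $\hat g_j$ has mean $P_jQ\theta$ and total variance at most $112Js_j/\alpha_{2^j}$. The ranges of the $P_j$ are orthogonal. They span $Q\mathbb R^d$ because $\mathcal F_0=\{0\}$. Summing over $j$ proves (a).

*Part (b).* Step 1 gives the bound on $\mathcal V$. By orthogonality, $w_i^{(j)}\le1$ and (6),

$$
\sum_y\mu(y)V(y)\le\sum_j\frac{\operatorname{tr}\Lambda_j}{\alpha_{2^j}}\le4\mathcal V .
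$$

By Cauchy–Schwarz and (6),

$$
\sum_y\mu(y)A(y)^2\le J\sum_j\operatorname{tr}\Lambda_j\le4J^3\rho_d(Y).
$$

The average of a minimum is at most the minimum of the averages. Together with Jensen's inequality, this bounds $\bar R$.

*Part (c).* We use $(x-b)_+\le x^2/(4b)$ for $b>0$, and treat the two cases in the definition of $R(y)$.

First suppose $R(y)=V(y)+A(y)$. Then

$$
|\hat g(y)|\le X:=\sum_i|c_i(a_i)(y)|\,(3+|\eta_i|).
$$

The terms of $X$ are independent, with $\mathbb EX\le4A(y)\le B/2$ and $\operatorname{Var}X\le16V(y)$. Hence

$$
\mathbb E(X-B)_+\le\mathbb E(X-\mathbb EX-B/2)_+\le\frac{8V(y)}B\le\frac1{50}.
$$

Otherwise, $R(y)\ge\omega A(y)^2/m$. Apply Lemma 2 to the scalar function $h_j(\cdot)(y)$, with $k=\min\{2^j,\omega\}$. Lemma 1 gives $k/\alpha_{2^j}\le\omega/m$, so

$$
\operatorname{Var}\hat g_j(y)\le19\,\frac\omega m\,\mathbb E\,h_j(a)(y)^2 .
$$

Minkowski's inequality yields $\operatorname{Var}\hat g(y)\le19R(y)$. Therefore

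$$
\mathbb E(|\hat g(y)|-B)_+\le\frac{1+19R(y)}{4B}\le\frac1{80}.\qquad∎
$$

## Appendix F. Proof of Theorem 1

### F.1 Good Events and Correctness

**Lemma 4.** Condition on the history before phase $\ell$, and suppose $|y^\top\theta|\le1$ for all $y\in Y_\ell$. With probability at least $1-\delta_\ell$, we have $|\hat G(y)-y^\top\theta|\le1/8$ for all $y\in Y_\ell$.

*Proof.* Let $\mathbb E_t$ condition on the history before round $t$ of the phase. The quantities $\mu_t$, $B_t$ and $I_t$ are predictable. Proposition 3(b) bounds $B_t$ uniformly, so the phase ends. Let $M$ be the final value of $\sum_t1/B_t$. Then $\log(4H/\delta_\ell)\le M/50$.

*The losses are small for every contrast.* Markov's inequality gives $\mu_t\{I_t=0\}\le400\bar R/B_t\le1/100$. With Proposition 3(a), this yields

$$
\mathbb E_t\sum_y\mu_t(y)q_t(y)\le\frac{1+112\mathcal V}{B_t^2}+\frac1{100B_t}\le\frac1{50B_t}.
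$$

By the update rule for $\mu_t$, the process

$$
\exp\Big(-\sum_{s\le t}\frac1{50B_s}\Big)\cdot\frac1{|Y_\ell|}\sum_y\prod_{s\le t}(1+q_s(y))
$$

is therefore a nonnegative supermartingale starting at 1. By Ville's inequality, it never exceeds $2/\delta_\ell$, except with probability $\delta_\ell/2$.

Since $q_t(y)\in[0,1]$, we have $\log(1+q_t(y))\ge q_t(y)\log2$. Thus, for every $y$,

$$
\sum_tq_t(y)\le\frac{M/50+\log(2H/\delta_\ell)}{\log2}\le0.06M .
$$

In particular,

$$
\sum_t\xi_t(y)^2\le0.06M,\qquad\sum_tI_t(y)/B_t\ge0.94M.\tag{7}
$$

*The estimates concentrate.* For $|x|\le1/2$ we have $\exp(x-x^2)\le1+x$. Hence, for each $y$ and each sign,

$$
\exp\sum_{s\le t}\Big(\pm\tfrac12\big(\xi_s(y)-\mathbb E_s\xi_s(y)\big)-\tfrac14\xi_s(y)^2\Big)
$$

is a nonnegative supermartingale starting at 1. Apply Ville's inequality at level $4H/\delta_\ell$ and take a union bound. Outside a further event of probability $\delta_\ell/2$, (7) gives, for every $y$,

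$$
\Big|\sum_t\big(\xi_t(y)-\mathbb E_t\xi_t(y)\big)\Big|\le\frac12\sum_t\xi_t(y)^2+2\log\frac{4H}{\delta_\ell}\le0.07M .
$$

Finally, Proposition 3(a) and (c) give

$$
\Big|\mathbb E_t\xi_t(y)-\frac{I_t(y)}{B_t}\,y^\top\theta\Big|\le\frac{I_t(y)}{50B_t}.
$$

Combining these bounds with (7), we obtain $|\hat G(y)-y^\top\theta|\le0.02+0.07/0.94<1/8$. ∎

Consider the following invariant: $\mathcal A_\ell$ contains every optimal target, and each of its members has gap at most $\varepsilon_\ell$. It holds for $\ell=1$ by the definition of $D$, and it implies the hypothesis of Lemma 4.

On the event of Lemma 4, every optimal target has an estimate within $1/4$ of the largest estimate, so it survives. Every survivor has gap at most $(1/4+2/8)\varepsilon_\ell=\varepsilon_{\ell+1}$. Since $\sum_\ell\delta_\ell=\delta$, the invariant holds in all phases with probability at least $1-\delta$.

This proves $\delta$-correctness. When the best target is unique, the algorithm stops by the end of phase $L$ on this event, because $\varepsilon_{L+1}<\Delta_{\min}$.

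### F.2 Bounding the Number of Rounds

Put $y_{z^\star}=0$. On the invariant, each element of $Y_\ell$ has the form

$$
\frac{z-z^\circ}{\varepsilon_\ell}=\frac{\Delta_{z^\circ}}{\varepsilon_\ell}\,y_{z^\circ}-\frac{\Delta_z}{\varepsilon_\ell}\,y_z,
$$

with both coefficients in $[0,1]$. The triangle inequality for $\|\cdot\|_{p,\mathcal S}$ gives $\rho_k(Y_\ell)\le4\tau_k$ for every $k$. By Proposition 3(b),

$$
B_t\lesssim1+J^2\Gamma+J^3\min\{\sqrt{\tau_d},\ \omega\tau_d/m\}.
$$

Phase $\ell$ lasts at most $1+50\log(4H/\delta_\ell)\max_tB_t$ rounds. Summing over $\ell\le L$ proves Theorem 1. ∎

**Proof of Corollary 2.** Write $\tilde\alpha_j=\sum_iw_i^{(j)}$. The preceding proofs use only three properties of the weights:

- they lie in $[0,1]$;
- they give each clique weight at most $\min\{2^j,\omega\}$;
- they satisfy $\min\{2^j,\omega\}/\tilde\alpha_j\le\omega/m$.

The constant weights have all three properties, with $\bar\omega$ in place of $\omega$. The resulting bound has $\max_j\tau_{2^j}/\tilde\alpha_j$ in place of $\Gamma$. By Lemma 1, this is at most $\max\{\tau_d,\bar\omega\tau_1\}/m$. ∎
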